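# Cost of a Local Minimum of a Piecewise Gaussian MRF Energy as a Function of the Support of the Operator

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the worst-case cost of computing one local minimizer of the weak-string or weak-membrane energy, when an object with $M$ pixels is observed through a linear operator. This is the cost of meeting, by any method, the stopping rule of graduated nonconvexity (GNC). If posterior neighbors are at most $b$ apart in scanning order, we compute an exact local minimizer in time $M^{O(b)}$ times a polynomial in the input length, however ill-conditioned or singular the operator is. Signals observed through a bounded window are therefore tractable.**

**Images behave differently. The problem is PLS-complete when each datum involves only a $2\times3$ window, and it remains PLS-hard if every pixel may be off by one third of the edge threshold. Moreover, even for signals, the exponent of the running time must grow linearly with $b$, under an exponential-time hypothesis for local search. The hard operators are shift-variant and have exponentially large entries. We give polynomial algorithms when the normal operator is circulant, and when the normalized entries or the condition number are polynomially bounded. We also find the exact classification bound of GNC for injective operators.**

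***Index Terms*—Computational complexity, GNC optimization, ill-posed inverse problems, local search, MRF modeling.**

## I. Introduction

### A. Background

A signal or an image $x\in\mathbb R^M$ is observed as $y=\mathcal Ax+\text{noise}$. Under a piecewise Gaussian Markov random field (MRF) prior, its maximum *a posteriori* estimate minimizes

$$\mathcal E(x)=\|\mathcal Ax-y\|^2+\sum_{e}\min(\lambda^2t_e^2,\alpha),\tag{1}$$

where the *transitions* $t_e$ are the differences between nearest neighbors. Nikolova, Idier, and Mohammad-Djafari [18] singled out two difficulties.

(A1) $\mathcal A$ is ill-conditioned or singular.

(A2) $\mathcal A^T\mathcal A$ has a large support, so that posterior neighborhoods are large.

They extended the GNC algorithm of Blake and Zisserman [5] to this setting. They proved that GNC may stop once its solution is *classified*, and that this happens when the relaxation parameter exceeds an explicit bound. With a geometric schedule, the number of stages is then polynomial in the input length. Each stage, however, is a local minimization whose cost is not bounded there. Classified solutions are exactly the local minimizers of (1). We therefore ask how far finite termination can be improved toward polynomial time, and what roles (A1) and (A2) play.

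*Global* minimization of (1) is polynomial for signals with $\mathcal A=I$ [6] and NP-hard in general [3]. Half-quadratic and thresholding iterations [7], [10] aim at local minimizers, without a polynomial bound. An approximation scheme whose cost depends on the conditioning is known for related banded problems [11].

The natural class for local minimization is PLS [13]. A polynomial algorithm for a PLS-complete problem, such as finding a locally maximal cut [19], would solve every polynomial local search problem. Hardness is known for local minimizers and KKT points of constrained quadratic programs [1], [9], for second-order stationary points [14], and for clusterings that no single reassignment improves [16]. These results do not cover (1). It is unconstrained, and its local minimizers need not withstand even one change of a line variable followed by reoptimization. We know of no published work that settles its local complexity.

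### B. Content of the Paper

Our results on the computation of one local minimizer are as follows.

| Operator | Signals | Images |
|---|---|---|
| Entries of $\mathcal A/\lambda$, or condition number, polynomially bounded | polynomial | polynomial |
| $\mathcal A^T\mathcal A$ circulant, possibly singular | polynomial | polynomial |
| Bounded window, arbitrary entries | **polynomial** | **PLS-complete** |
| Posterior bandwidth $b$ | **exponent $O(b)$, and $\Omega(b)$ under (H)** | same |
| Arbitrary | PLS-complete | PLS-complete |

Hypothesis (H) is stated in Section V. Section II fixes the notation. Section III gives the exact classification bound and the first two rows of the table. The main results are the algorithm of Section IV and the matching reduction of Section V. Section VI concludes, and the auxiliary proofs are collected in the Appendix.

## II. Model and Classified Solutions

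### A. Notation

The object is a signal, or a rectangular image with the four nearest-neighbor system. It has $n<2M$ cliques $e$, and $t_e=d_e^Tx$. The matrix with rows $d_e^T$ is $\mathcal D$. The *posterior bandwidth* $b$ is the largest $|i-j|$ such that $\{i,j\}$ is a clique or $(\mathcal A^T\mathcal A)_{ij}\neq0$. Images are numbered in raster order.

The inputs $\mathcal A$, $y$, $\lambda$, and $T=\sqrt\alpha/\lambda$ are rational, with total binary length $\mathcal S$. We replace $x,\mathcal A,y,\mathcal E$ by $x/T$, $\mathcal A/\lambda$, $y/(\lambda T)$, $\mathcal E/\alpha$. Thus **we assume $\lambda=\alpha=T=1$**, and we write $\phi(t)=\min(t^2,1)$.

For a line process $\ell\in\{0,1\}^n$, put

$$E(x,\ell)=\|\mathcal Ax-y\|^2+\sum_e\big[(1-\ell_e)t_e^2+\ell_e\big],\qquad F(\ell)=\min_xE(x,\ell),$$

$$H_\ell=\mathcal A^T\mathcal A+\sum_e(1-\ell_e)d_ed_e^T.$$

Then $\mathcal E=\min_\ell E(\cdot,\ell)$. A clique is *misclassified* at $(x,\ell)$ if $\ell_e=0$ and $|t_e|\ge1$, or if $\ell_e=1$ and $|t_e|\le1$.

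The relaxed energy $\mathcal E_c$ of GNC uses a $C^1$ potential $\phi_c\le\phi$. With $q_c=(1+2/c)^{-1/2}$, it equals $1-\frac c2(|t|-1/q_c)^2$ on the *undetermined* zone $q_c\le|t|<1/q_c$, and it equals $\phi$ elsewhere. A *classified solution* is a local minimizer of $\mathcal E_c$ with no undetermined transition [18].

*Lemma 1—Classified Solutions:* The following are equivalent:

1. $x$ is a local minimizer of $\mathcal E$;
2. for some $\ell$, $x$ minimizes $E(\cdot,\ell)$ and no clique is misclassified;
3. $x$ is a classified solution for some finite $c$.

*Proof:* Under 1), $x$ minimizes every convex quadratic $E(\cdot,\ell)$ that equals $\mathcal E$ at $x$. If $|t_e|=1$, two of these have gradients differing by $2t_ed_e\ne0$, which is impossible. This gives 2). Under 2), $\mathcal E_c=E(\cdot,\ell)$ near $x$ for large $c$, which gives 3). Under 3), $\mathcal E\ge\mathcal E_c$ with equality at $x$, which gives 1). △

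In particular, a local minimizer satisfies

$$\mathcal A^T(\mathcal Ax-y)+\mathcal D^T\theta=0,\qquad\theta_e=t_e\,\mathbb 1(|t_e|<1).\tag{2}$$

### B. Compliance of a Clique

Define the *compliance* $r_e(\ell)\in(0,\infty]$ by

$$1/r_e(\ell)=\min\{v^TH_\ell v:\ d_e^Tv=1\}.\tag{3}$$

When it is finite, $d_ed_e^T\preceq r_e(\ell)H_\ell$. Put $g_e=r_e(\mathbf 0)$. Then $g_e\le1$, and $g_e\le r_e(\ell)$ for all $\ell$.

*Lemma 2—Gain of a Flip:* Let $x$ minimize $E(\cdot,\ell)$, let $e$ be misclassified, and let $r=r_e(\ell)$. Flipping $\ell_e$ decreases $F$ by at least $(1+1/r)^{-1}\ge g_e/2$.

*Proof:* Let $\ell'$ be the new line process and let $v$ attain (3). With the appropriate sign,

$$E(x+hv,\ell')\le F(\ell)-|1-t_e^2|\pm2t_eh+(1+1/r)h^2.$$

Minimizing over $h$ gives a gain of at least $|1-t_e^2|+t_e^2(1+1/r)^{-1}\ge(1+1/r)^{-1}$. △

It follows that our problem belongs to PLS. Take the cost $\lfloor2F(\ell)/g_{\min}\rfloor$, and move by flipping the first misclassified clique of the minimum-norm minimizer of $E(\cdot,\ell)$.

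## III. Classification Bound and First Tractable Cases

*Theorem 1—Exact Classification Bound:* Let $\zeta_e=2(1/g_e-1)$. If $c>\zeta_e$, then for all data, $t_e$ is undetermined at no local minimizer of $\mathcal E_c$. If $\mathcal A$ is injective and $0<c<\zeta_e$, then for some data, $t_e$ is undetermined at a strict local minimizer of $\mathcal E_c$.

*Remark 1:* Let $i$ be a pixel of $e$ and $a_i$ the corresponding column of $\mathcal A$. Testing (3) on that pixel gives $\zeta_e\le2\|a_i\|^2+6\lambda^2$ in the original units. The bound in [18, Proposition 2] instead contains a term proportional to the side lengths of the image. Our proof optimizes the direction in the second-derivative argument of [18]. Related thresholds for global minimizers appear in [17].

*Flip descent* starts from a line process that is optimal for a least-squares solution. It then flips one misclassified clique at a time, recomputing $x$ after each flip.

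*Theorem 2—Flip Descent:* Flip descent reaches a local minimizer after at most

$$\min\{2n/g_{\min},\ 4n^2g_{\max}/g_{\min}\}\tag{4}$$

flips. A local minimizer is computable in polynomial time in each of the following cases:

- (a) the entries of $\mathcal A$ are bounded by a fixed polynomial in $M$;
- (b) $\mathcal A$ is injective and its condition number is so bounded;
- (c) $\mathcal A^T\mathcal A$ commutes with the cyclic shifts of the grid.

Case (c) includes any subset of the discrete Fourier coefficients, with arbitrary weights. So (A1) and (A2) together do not suffice for hardness.

## IV. Operators with a Small Support

*Theorem 3—Bounded Bandwidth:* For every operator of posterior bandwidth $b$, an exact local minimizer of $\mathcal E$ can be computed in time $M^{O(b)}\mathcal S^{O(1)}$.

The difficulty is that the compliances may span an exponential range. We treat the cliques in decreasing order of compliance. By Lemma 2, a solution that is nearly optimal *at the scale of one clique* classifies that clique correctly. The next lemma supplies such solutions. It uses state trimming in the manner of [12], in a metric that removes all dependence on the conditioning.

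*Lemma 3—Optimization at One Scale:* Let $H\succeq0$ have bandwidth at most $b$. Let $U$ be a set of cliques whose two pixels are at most $b$ apart, and suppose that $d_ed_e^T\preceq\gamma H$ for all $e\in U$. For rational $H$, $\gamma$, and $t^\circ$, the function

$$\mathcal J(v)=v^THv+\sum_{e\in U}\phi(t_e^\circ+d_e^Tv)$$

can be minimized to within $\gamma/8$ in time $M^{O(b)}$ times a polynomial in the input length.

*Proof of Theorem 3:* Start from $\ell=\mathbf 1$, for which $F(\ell)-\min F\le n$. The algorithm proceeds in rounds.

At the start of a round, put $r_e=r_e(\ell)$ and $U=\{e:r_e\le1/(2n)\}$. Then $\sum_{e\in U}d_ed_e^T\preceq H_\ell/2$. Every $\ell'$ that agrees with $\ell$ outside $U$ thus satisfies $H_\ell/2\preceq H_{\ell'}\preceq3H_\ell/2$, so that

$$\tfrac23r_e\le r_e(\ell')\le2r_e\quad\text{for every clique }e.\tag{5}$$

List $U$ as $e_1,e_2,\dots$ by decreasing $r_e$, and put $U_i=\{e_i,e_{i+1},\dots\}$. At step $i=1,\dots,|U|$, let $\mathcal F_i$ be the set of line processes that agree with the current one outside $U_i$. Let $\ell^\circ\in\mathcal F_i$ equal one on $U_i$, and let $x^\circ$ minimize $E(\cdot,\ell^\circ)$. Then

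$$\min_{\ell'\in\mathcal F_i}E(x^\circ+v,\ell')=F(\ell^\circ)-|U_i|+v^TH_{\ell^\circ}v+\sum_{e\in U_i}\phi(d_e^Tx^\circ+d_e^Tv).$$

By (5), Lemma 3 applies with $\gamma=2r_{e_i}$. It yields a member of $\mathcal F_i$ whose value is within $r_{e_i}/4$ of $\min_{\mathcal F_i}F$. We adopt it if it improves on the current line process.

Let $\ell'$ be the result of the last step, and let $x$ minimize $E(\cdot,\ell')$. The steps after step $i$ stay in $\mathcal F_i$ and never increase $F$. Hence

$$F(\ell')\le\min_{\mathcal F_i}F+r_{e_i}/4\quad\text{for all }i.$$

If $e_i$ were misclassified, flipping it would stay in $\mathcal F_i$. By Lemma 2 and (5), it would gain at least $r_{e_i}/2$, a contradiction. So no clique of $U$ is misclassified.

If no other clique is misclassified, $x$ is a local minimizer by Lemma 1. Otherwise we flip one and begin a new round. By (5), this flip gains at least $1/(3n+1)$. There are therefore at most $n(3n+1)+1$ rounds. △

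*Remark 2:* For an image observed through a bounded window, scanning along the shorter side gives time $M^{O(\sqrt M)}\mathcal S^{O(1)}$.

## V. Lower Bounds

### A. Statement

An instance $I$ of FORMULA-FLIP is a list of Boolean formulas in $\nu$ variables, of total length $|I|\ge\nu$. They give the binary digits of an integer $\Gamma^\circ(s)$ for $s\in\{0,1\}^\nu$. A *solution* is a string $s$ such that no change of one bit increases $\Gamma^\circ$. Iterated addition has polynomial-size formulas, so this problem contains that of finding a locally maximal weighted cut. It is therefore PLS-complete [19].

*Theorem 4—Reduction:* There is an absolute constant $C_0$ with the following property. Given $I$ and an integer $1\le k\le\nu$, one can construct in time $(2^{\nu/k}|I|)^{C_0}$ an image problem (1), with $\lambda=\alpha=1$ and $\mathcal A$ injective, such that:

1. each row of $\mathcal A$ is supported in a $2\times3$ window, and $b\le C_0k$;
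2. every local minimizer has its gray levels in $[-6,42]$;
3. any vector within $1/3$, in the maximum norm, of a local minimizer yields a solution of $I$ in polynomial time.

The same $\mathcal A$ and $y$, viewed as a signal problem in raster order, satisfy 2), 3), and $b\le C_0k$.

Taking $k=\nu$ gives the first consequence.

*Corollary 1—Completeness:* Computing a classified solution is PLS-complete for images observed through $2\times3$ windows, and for signals with unrestricted support. In both cases, approximating one to within $T/3$ at every pixel is PLS-hard.

The second consequence uses an unproved hypothesis, whose black-box counterpart is a theorem of Aldous [2].

(H) There is an $\varepsilon>0$ such that FORMULA-FLIP cannot be solved in time $2^{\varepsilon\nu}|I|^{O(1)}$.

*Corollary 2—Optimal Exponent:* Let $\tau(b)$ be the infimum of the $\tau$ such that a local minimizer can be found in time $O(\mathcal S^\tau)$ for all signals of posterior bandwidth at most $b$. Under (H), $\tau(b)=\Theta(b)$ as $b\to\infty$. The same holds for images.

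*Proof:* Theorem 3 gives the upper bound. With $k=\lfloor b/C_0\rfloor\ge1$ and $\tau>\tau(b)$, Theorem 4 solves FORMULA-FLIP in time $(2^{\nu/k}|I|)^{C_0\tau+O(1)}$. Hence (H) forces $C_0\tau(b)+O(1)\ge\varepsilon k$. △

The construction borrows several ideas. Paired copies of a solution and geometric weights go back to Krentel [15]. Treating the cost one binary digit at a time is suggested by Skopalik and Vöcking [20]. Grouping the variables into $k$ blocks is standard in parameterized complexity [8].

The obstacle specific to (1) is Lemma 2: a flip always releases energy at the scale of its own clique. A strong component therefore cannot be made to change state for a tiny gain. We get around this by keeping a separate candidate string at every scale.

### B. A Chain of Candidates

Suppose $0\le\Gamma^\circ<2^{J-1}$. Put

$$\Gamma(s)=\Gamma^\circ(s)+2^{J-1}\mathbb 1(s\text{ is a solution}),\qquad\Gamma_j=\lfloor\Gamma/2^{J-j}\rfloor.$$

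Thus $\Gamma_0=0$, $\Gamma_1$ indicates the solutions, and $\Gamma_J=\Gamma$. The *score* $V_j(s,s')$ is $\Gamma_j(s')-2\Gamma_{j-1}(s)$, clipped to $[-1,2]$.

Given strings $s_1,\dots,s_J$, let $s_0=0$, and let $s_{J+1}$ be the one-bit neighbor of $s_J$ with the largest $\Gamma$. The *challenger* $\chi_j$ is whichever of $s_{j-1}$ and $s_{j+1}$ has the larger $\Gamma$. Ties go to the first option.

*Lemma 4—Stable Chain:* If $V_j(s_{j-1},\chi_j)\le V_j(s_{j-1},s_j)$ for $j=1,\dots,J$, then $s_1$ is a solution.

### C. Cells and Networks

Let $B=2^{\lceil\nu/k\rceil}$. Each level $j=1,\dots,J$ owns $2k+1$ *cells*. One is a *pointer* $\mu_j\in\{0,1\}$. The others form two *registers* $X_j^0$ and $X_j^1$, each made of $k$ cells with values in $\{0,\dots,B-1\}$. A register holds the string formed by its first $\nu$ binary digits. We call $X_j^{\mu_j}$ *active* and denote its string by $s_j$. The other register is *idle*.

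A *network* is a layered directed graph with a source and a sink, in which every node reaches the sink. Parallel arcs are allowed. Each arc $a$ carries a reward

$$f_a=\psi_a-\Lambda_a(X_a-z_a)^2,\tag{6}$$

where $X_a$ is a cell and $z_a$ is one of its possible values. The arc *addresses* $X_a$ if $\Lambda_a\ne0$. A node *queries* a cell $X$ if it has one outgoing arc for each value $z$, with reward $-8B^2(X-z)^2$. A path is *truthful* if it takes $z=X$ at every query.

We use the following result [4], [21]: a Boolean formula can be converted in polynomial time into an equivalent layered branching program of width five. The bits of $V_j$ and $\chi_j$ have formulas of size polynomial in $|I|$, since they arise from $\Gamma^\circ$ by a bounded number of rounds of addition, comparison, and selection. Any bounded number of these bits can thus be computed by a network of queries with a bounded number of nodes per layer. Such a network first queries the pointers it needs, remembers the answers, and then queries only the registers they designate.

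Level $j$ has networks of two kinds.

- The *judge* starts with two arcs $\iota\in\{0,1\}$, with rewards $-(\mu_j-\iota)^2$. After arc $\iota$, it queries every cell of $X_j^\iota$ and then computes $V_j(s_{j-1},X_j^\iota)$. Its last arc has twice this score as its reward. It never queries $\mu_j$.
- For each cell position $i\le k$ and each value $z<B$, a *writer* queries $\mu_j$ and decides whether cell $i$ of $\chi_j$, padded with zeros, equals $z$. It queries only pointers and active registers of levels $j-1$, $j$, $j+1$. If the answer is yes, its last arc has reward $-(X-z)^2$, where $X$ is cell $i$ of the idle register of level $j$. Otherwise that reward is zero.

For any values of the cells, *each network has a unique best source-to-sink path, and this path is truthful*. Indeed, one false answer costs more than the whole range of the other rewards. A writer has a single truthful path, and the two truthful paths of a judge have rewards of different parities.

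Let $m$ be the larger of $8B^4+4$ and the total number of arcs. Then $m\ge132$ and $|f_a|\le m$. Set

$$\rho=m^{-6},\quad L=m^{32},\quad\kappa=L^{-4},\quad K=L^6,\quad\eta=\rho^{J+4}\kappa/K.$$

The arcs of the judge of level $j$ receive the weight $w_a=\rho^j$, and those of its writers receive $w_a=\rho^{j+2}$. Every arc that addresses a cell of level $j$ then has weight at most $\rho^j$.

Attach a real variable $p_a$ to each arc. Let $G$ be the node–arc incidence matrix, with $+1$ at tails, $-1$ at heads, and the rows of the sinks deleted. Let $o$ be the indicator of the sources. Write $[p]$ for $p$ clipped coordinatewise to $[0,1]$.

*Lemma 5—Path Selection:* In one network, let $\pi$ be the unique best path for integer rewards $|f_a|\le m$. If

$$LG^T(Gp-o)+L^2(p-[p])=f',\qquad\|f'-f\|_\infty\le\frac1{4m},$$

then $\|p-\mathbf 1_\pi\|_\infty\le\rho^4$.

### D. Switches and Layout

A *switch* $\sigma$ will be a clique whose transition is nearly $1-u_\sigma(p)$, for an affine function $u_\sigma$. Each arc $a$ has $K$ switches. Each cell $X$ of level $j$ has one switch for each of its nonzero values $i$. Their functions are

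$$u_{a,i}(p)=w_a\kappa\,(p_a-i/K),\qquad i=1,\dots,K,\tag{7}$$

$$u_{X,i}(p)=\sum_{a\text{ addressing }X}w_a\Lambda_a(2z_a+1-2i)\,p_a+\rho^{j+3}(1-2i).\tag{8}$$

Note that $\Lambda_a|2z_a+1-2i|\le16B^3\le m$. For a vector $\theta$ indexed by the switches, define

$$f_a(\theta)=\psi_a-\Lambda_az_a^2+\Lambda_a\sum_i(2z_a+1-2i)\,\theta_{X_a,i}.\tag{9}$$

This equals (6) when $\theta_{X,i}=\mathbb 1(i\le X)$. Also, $|f_a(\theta)|\le m^2$ whenever $\|\theta\|_\infty\le4$.

Let $W=\operatorname{diag}(w_a)$ and $Q=W(LG^TG+L^2I)$. Since $W$ is constant on each network, $Q=C^TC$, where the rational matrix $C$ stacks $\sqrt L\,GW^{1/2}$ and $LW^{1/2}$.

The following linear forms in $p$ are called *visible*: the linear part of $-u_\sigma$ for each switch, and $p_a$ for each arc of the judge of level 1.

A *one-pass program* works on $R$ real *tracks*, which are initially zero. An instruction loads a variable into the first track, multiplies the vector of tracks by a rational matrix, or emits the last track. Each variable is loaded exactly once.

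The rows of $C$ and the visible forms can all be emitted by such a program with $R=O(k)$. Load the variables level by level, network by network, and layer by layer.

- A form in a single variable is emitted at once.
- The rows of $G$ need $O(1)$ running sums at any time, because the layers have boundedly many nodes.
- The linear parts of (8) for one cell are combinations of the two sums $\sum w_a\Lambda_ap_a$ and $\sum w_a\Lambda_az_ap_a$. These must be kept only for the cells of three consecutive levels.

*Lemma 6—Layout:* From this program one can construct in polynomial time a grid with $R+1$ columns, and an injective operator $\mathcal A$ whose rows are supported in $2\times3$ windows, with the following property. Each visible form has its own pixel in the last column, and

$$(\mathcal A^T\mathcal A)^{-1}=PQ^{-1}P^T+\mathcal R.\tag{10}$$

The row of $P$ at such a pixel is the corresponding form, and the other rows of $P$ vanish. Every row of $\mathcal R$ has $\ell_1$ norm at most $\eta/8$.

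The pixels of the switches are called *switch pixels*, and those of the arcs of the first judge are called *display pixels*. The clique $\sigma$ is the one whose transition is the switch pixel minus its left neighbor.

Define a background $\bar x$ that equals $12(i\bmod2)+24(h\bmod2)$ in row $h$ and column $i$, except that a switch pixel takes the value of its left neighbor. Every clique other than a switch then has a background transition of modulus at least 12. This holds for the image and for the raster signal.

Let $\Xi(p)$ equal $1-u_\sigma(p)$ at the switch pixels, $p_a$ at the display pixels, and zero elsewhere. Its linear part is $P$. Let $p^0$ solve $LG^T(Gp^0-o)+L^2p^0=f(0)$. The data are

$$y=\mathcal Ax^0,\qquad x^0=\bar x+\Xi(p^0).$$

### E. Proof of Theorem 4

The construction takes time polynomial in $B$ and $|I|$, and $b\le R+3$. This gives 1). Now let $x$ be any local minimizer, for the image or for the signal.

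*1) Only the switches can be continuous.* Take $\theta$ from (2) and put $\varphi=\mathcal D^T\theta$, so that $\|\varphi\|_\infty\le4$. Define $p=p^0-Q^{-1}P^T\varphi$. By (2) and (10),

$$\|x-\bar x-\Xi(p)\|_\infty\le\eta/2.\tag{11}$$

Write $\varphi_\sigma$ for the value of $\varphi$ at a switch pixel. Write $\varphi_a$ for its value at a display pixel, with $\varphi_a=0$ for arcs that have none. Dividing row $a$ of $Q(p-p^0)=-P^T\varphi$ by $w_a$ gives

$$L\big(G^T(Gp-o)\big)_a+L^2p_a=f_a(\varphi)+\kappa\sum_{i=1}^K\varphi_{a,i}-\varphi_a/\rho.\tag{12}$$

Hence

$$L^2\|p\|_\infty\le2L(m\|p\|_\infty+1)+m^2+4L^2+4m^6,$$

and so $\|p\|_\infty\le5$. By (7) and (8),

$$|u_{a,i}(p)|+\eta\le\kappa,\qquad|u_{X,i}(p)|+\eta\le6m^{-4}.\tag{13}$$

Thus $\|\Xi(p)\|_\infty\le5$, and (11) gives assertion 2). It also shows that $|t_e|>1$ on every clique other than a switch. Consequently $\varphi_\sigma=\theta_\sigma$ and $\varphi_a=0$ in (12).

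By (11), $|t_\sigma-1+u_\sigma(p)|\le\eta$. Call $\sigma$ *on* if $t_\sigma<1$, and *off* otherwise. Then

$$\sigma\text{ on}\ \Rightarrow\ u_\sigma\ge-\eta,\qquad\sigma\text{ off}\ \Rightarrow\ u_\sigma\le\eta.\tag{14}$$

An off switch has $\theta_\sigma=0$. For an on switch, $|\theta_\sigma-1|$ is at most the corresponding bound in (13).

*2) Each cell has a value.* Since $\theta_\sigma\ge0$, (12) gives $L^2p_a\ge-m^2-L(10m+2)$. Hence $p_a\ge-\rho^4$. For a cell $X$ of level $j$,

$$u_{X,i}-u_{X,i+1}=2\Big(\rho^{j+3}+\sum_{a\text{ addressing }X}w_a\Lambda_ap_a\Big)\ge2(\rho^{j+3}-m^2\rho^{j+4})>2\eta.$$

By (14), switch $i$ cannot be off while switch $i+1$ is on. The on switches of $X$ therefore form an initial segment. We define the value of $X$ as the length of this segment. These values fix the rewards (6), the best paths, and the strings $s_j$.

*3) The variables $p_a$ trace the best paths.* By (7), (14), and $\eta\le w_a\kappa/K$, the number of on switches of arc $a$ is within 2 of $K[p_a]$. With (13), this gives

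$$\Big|\kappa\sum_i\theta_{a,i}-L^2[p_a]\Big|\le2\kappa+K\kappa^2\le m^{-2}.$$

By (9) and (13), $|f_a(\theta)-f_a|\le6m^{-2}$. Since $7m^{-2}\le1/(4m)$, Lemma 5 applies to (12). In every network, $p$ is thus within $\rho^4$ of the indicator of the best path. For a cell of level $j$, it follows that

$$u_{X,i}=\sum_{\substack{a\text{ on a best path}\\a\text{ addressing }X}}w_a\Lambda_a(2z_a+1-2i)+\text{error},\tag{15}$$

where $|\text{error}|\le m^2\rho^{j+4}+2B\rho^{j+3}<\rho^{j+2}/2$.

*4) The pointers follow the judges.* Let $\iota_j$ be the first arc of the best path of judge $j$. For $X=\mu_j$, it contributes $\rho^j(2\iota_j-1)$ to (15). The other contributing arcs have weight at most $\rho^{j+1}$, so they add at most $m^2\rho^{j+1}<\rho^j/4$ in modulus. By (14), $\mu_j=\iota_j$.

The best path thus goes through the active register. Comparing it with the other truthful path, and using that scores are integers, gives

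$$V_j(s_{j-1},X_j^{1-\mu_j})\le V_j(s_{j-1},s_j).\tag{16}$$

*5) The idle registers hold the challengers.* By step 4), no best path queries an idle register. Let $X$ be an idle cell of level $j$, and let $z$ be the corresponding cell of $\chi_j$. Exactly one arc contributes to (15), namely the last arc of the writer for this position and the value $z$. So $u_{X,i}$ is within $\rho^{j+2}/2$ of $\rho^{j+2}(2z+1-2i)$. By (14), switch $i$ is on exactly when $i\le z$. Hence $X=z$, and the idle register holds $\chi_j$.

*6) Decoding.* By (16) and Lemma 4, $s_1$ is a solution. Let $\|\tilde x-x\|_\infty\le1/3$. On the display pixels, $\tilde x-\bar x$ is within $1/3+\eta/2+\rho^4<1/2$ of the indicator of the best path of the first judge. Rounding recovers this path, and its first queries spell out $s_1$. This proves 3). △

## VI. Concluding Remarks

The finite termination proved in [18] can be strengthened to polynomial time, with other descent methods, for signals observed through a bounded window. The same is true, for signals and images, in the three cases of Theorem 2.

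Unless all PLS problems are solvable in polynomial time, no such strengthening holds in general, whatever the initialization, schedule, or descent method. For signals, hardness requires (A1), (A2), and shift variance together, and under (H) the width of the support sets the exponent. For images, (A2) is not needed.

These are worst-case statements. Our hard operators have exponentially large entries, and Theorem 2(a) shows that polynomially bounded entries would not suffice. We have made no attempt to optimize the polynomial exponents.

## Appendix

*Proof of Theorem 1—Exact Classification Bound:* Let $x$ be a local minimizer of $\mathcal E_c$ with $t_e$ undetermined, and orient $e$ so that $t_e>0$. Let $v$ attain (3) for $\ell=\mathbf 0$. The gradient vanishes at $x$. Moreover, $\phi_c''\le2$ almost everywhere, and $\phi_c''=-c$ just to the right of $t_e$. So, for small $h>0$,

$$0\le\mathcal E_c(x+hv)-\mathcal E_c(x)\le h^2(1/g_e-1-c/2).$$

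Hence $c\le\zeta_e$.

Conversely, let $c<\zeta_e$ and choose $q_c<s<\min(2q_c,1/q_c)$. Let $x$ equal $\pm s/2$ on the two pixels of $e$ and zero elsewhere. Then $t_e$ is undetermined, and all other transitions have modulus below $q_c$. Since $\mathcal A^T$ is onto, some $y$ makes $x$ stationary. The Hessian there is $2H_{\mathbf 0}-(2+c)d_ed_e^T$. It is positive definite because $H_{\mathbf 0}\succ0$ and $(2+c)g_e<2$. △

*Proof of Theorem 2—Flip Descent:* Let $x^*$ be the least-squares solution used at the start. The initial value of $F$ is at most $\mathcal E(x^*)$, and $\mathcal E(x^*)-\min\mathcal E\le n$.

Put $\gamma=\sum_eg_e$, so that $\|\mathcal Dv\|^2\le\gamma(\|\mathcal Av\|^2+\|\mathcal Dv\|^2)$. If $\gamma\le1/2$, then $\|\mathcal Dv\|^2\le2\gamma\|\mathcal Av\|^2$. Since $\phi$ is 2-Lipschitz,

$$\mathcal E(x^*)-\mathcal E(x^*+v)\le2\sqrt{2\gamma n}\,\|\mathcal Av\|-\|\mathcal Av\|^2\le2\gamma n.$$

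If $\gamma>1/2$, then $n\le2\gamma n$. In all cases the total decrease is at most $\min(n,2n^2g_{\max})$, and Lemma 2 gives (4). The argument is unchanged when some line variables are frozen and their terms are absorbed into the data term.

Cases (a) and (b) follow from

$$1+\sigma_{\min}^2/2\le1/g_e\le4+\sigma_{\max}^2,$$

where $\sigma_{\min}^2$ and $\sigma_{\max}^2$ are the extreme eigenvalues of $\mathcal A^T\mathcal A$.

For (c), let the grid have $m_1\ge2$ rows, a signal being a single column. Let $\bar D_v$ and $\bar D_h$ be the periodic vertical and horizontal difference operators. Put

$$H_1=\mathcal A^T\mathcal A+\bar D_v^T\bar D_v,\qquad H_2=H_1+\bar D_h^T\bar D_h.$$

If $\ell$ vanishes on the vertical cliques, then $H_1/m_1\preceq H_\ell\preceq H_2$. The first inequality is Cauchy–Schwarz applied to the wrap-around differences.

Both $H_1$ and $H_2$ are diagonal in the Fourier basis. A vertical $d_e$ involves only nonzero vertical frequencies. At these, the symbol of $H_1$ is at least $16/m_1^2$, and the symbol of $H_2$ exceeds it by at most 4. Let $\bar g$ be the compliance of a vertical clique with respect to $H_2$, which does not depend on the clique. Then

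$$\bar g\le r_e(\ell)\le m_1(1+m_1^2/4)\,\bar g\le M^3\bar g.$$

So, whatever the frozen horizontal line variables, the ratio $g_{\max}/g_{\min}$ of the vertical subproblem is at most $M^3$. This settles signals. For images, the same bound holds with the two directions exchanged.

Call *outer* a direction containing a clique with $g_e=g_{\max}$, and call the other direction *inner*. Begin at the starting point of flip descent and repeat two steps.

1. Freeze the outer variables and run flip descent on the inner ones. Start from the better of the current line process and the subproblem's own starting point.
2. Flip one misclassified outer clique, or stop if there is none.

Each inner run takes at most $4n^2M^3$ flips and does not increase $F$. Each outer flip gains at least $g_{\max}/(2M^3)$, so there are at most $4n^2M^3$ of them. △

*Proof of Lemma 3—Optimization at One Scale:* Write $\|v\|_H^2=v^THv$. The sum of the potentials is $2n\sqrt\gamma$-Lipschitz for this seminorm. Hence $\mathcal J$ has a minimizer $v^*$, and $\|v^*\|_H\le2n\sqrt\gamma$.

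Symmetric elimination of $v_M,v_{M-1},\dots$ preserves the band and gives

$$v^THv=\sum_i\beta_i\omega_i^2,\qquad\omega_i=v_i-\sum_{i-b\le j<i}c_{ij}v_j,$$

with rational $\beta_i\ge0$ and $c_{ij}$. A zero pivot has a zero row, and we then take $c_{ij}=0$. The map $v\mapsto\omega$ is unit triangular.

Put $h=\sqrt\gamma/(32nM)$. If $\beta_i=0$, restrict $\omega_i$ to zero. Otherwise, restrict it to the multiples of a rational step between $h/(2\sqrt{\beta_i})$ and $h/\sqrt{\beta_i}$, subject to $\beta_i\omega_i^2\le4n^2\gamma$. Each of these grids has polynomially many points.

Round the coordinates $\omega_i$ of $v^*$ toward zero onto the grids. This does not increase $v^THv$, and it moves $v^*$ by at most $Mh$ in the seminorm. It therefore costs at most $2nM\sqrt\gamma\,h=\gamma/16$.

A prefix $(\omega_1,\dots,\omega_i)$ determines $v_1,\dots,v_i$. Its *cost* is $\sum_{j\le i}\beta_j\omega_j^2$ plus the potentials of the cliques of $U$ contained in $\{1,\dots,i\}$. Its *state* is $\xi=(v_j)_{i-b<j\le i}$. Define the Euclidean seminorm

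$$|\xi|_i=\min\{\|v\|_H:\ (v_j)_{i-b<j\le i}=\xi\}.$$

The minimum is attained by a vector with $\omega_j=0$ for all $j>i$.

Continue two prefixes, with states $\xi$ and $\xi'$, by the same values $\omega_{i+1},\dots,\omega_M$. On the indices above $i-b$, the difference of the two resulting vectors coincides with such a minimizing vector for $\xi-\xi'$. Every clique not yet counted lies within these indices. The two future costs thus differ by at most $2n\sqrt\gamma\,|\xi-\xi'|_i$.

At stage $i$, extend every retained prefix by every grid value, and scan the results by increasing cost. Retain a prefix only if its state is farther than $h$ from all the states already retained at this stage. Each stage loses at most $2n\sqrt\gamma\,h$, so the $M$ stages lose at most $\gamma/16$ in total.

The retained states are $h$-separated in a ball of radius $2n\sqrt{\gamma M}$, in dimension at most $b$. Their number is at most

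$$(1+4n\sqrt{\gamma M}/h)^b=M^{O(b)}.$$

Comparisons of distances use their squares. All numbers are then rational and of polynomial length, since every $v$ is the image of a grid point under one fixed matrix. △

*Proof of Lemma 4—Stable Chain:* We show by induction that $\Gamma_j(s_{j+1})\le\Gamma_j(s_j)$ for $j=0,\dots,J$. The case $j=0$ is trivial. For $j\ge1$, put

$$a=\Gamma_j(s_j)-2\Gamma_{j-1}(s_{j-1}),\qquad a'=\Gamma_j(\chi_j)-2\Gamma_{j-1}(s_{j-1}).$$

Since $\Gamma_j-2\Gamma_{j-1}\in\{0,1\}$, the induction hypothesis gives $a\le1$. Since $\Gamma(\chi_j)\ge\Gamma(s_{j-1})$, we have $a'\ge0$. The assumed inequality between the clipped values then forces $0\le a'\le a\le1$. Hence

$$\Gamma_j(s_{j+1})\le\Gamma_j(\chi_j)\le\Gamma_j(s_j).$$

For $j=J$, this says that no neighbor of $s_J$ has a larger $\Gamma$. So $s_J$ is a solution and $\Gamma_1(s_J)=1$. For each $j\ge1$, the inequality also implies $\Gamma_1(s_{j+1})\le\Gamma_1(s_j)$. Thus $\Gamma_1(s_1)=1$. △

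*Proof of Lemma 5—Path Selection:* Add $1/(2m)$ to $f'$ on the arcs outside $\pi$, and call the result $f''$. We have $\|f''-f\|_\infty\le3/(4m)$, and there are at most $m$ arcs. So $\pi$ is still best for $f''$.

Let $Y$ assign to each node the best $f''$-reward of a path from it to the sink. Then $\|Y\|_\infty\le2m^2$, and $G^TY\ge f''$ with equality on $\pi$. Hence $f'=G^TY-\delta$, where $\delta_a=0$ on $\pi$ and $1/(2m)\le\delta_a\le5m^2$ elsewhere. Put

$$q=p-\mathbf 1_\pi,\qquad\Delta^2=\|Gq\|^2+\|p-[p]\|^2,\qquad\Sigma=\sum_{a\notin\pi}|p_a|.$$

Take the inner product of the assumed equation with $q$. Since $Gp-o=Gq$ and $(p-[p])^Tq\ge\|p-[p]\|^2$, the left side is at least $L\Delta^2$. The right side is $Y^TGq-\sum_{a\notin\pi}\delta_ap_a$. Using $-p_a\le-|p_a|+2|p_a-[p_a]|$, we obtain

$$L\Delta^2+\frac{\Sigma}{2m}\le12m^3\Delta.$$

Therefore $\Delta\le12m^3/L$ and $\Sigma\le72m^7/L$.

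For $a\in\pi$, sum the entries of $Gq$ over all nodes up to the layer of the tail of $a$. The result is the sum of $q$ over the arcs leaving that layer, and $a$ is the only arc of $\pi$ among them. So $|q_a|\le\sqrt m\,\Delta+\Sigma$. Altogether,

$$\|q\|_\infty\le84m^7/L\le m^{-24}=\rho^4.\qquad\triangle$$

*Proof of Lemma 6—Layout:* By Gaussian elimination and adjacent transpositions, every rational $R\times R$ matrix is a product of polynomially many rational tridiagonal matrices. We may thus assume that all matrices of the program are tridiagonal.

Use one row of pixels per instruction. Its first $R$ pixels represent the tracks after that instruction, divided by a large integer $\Omega_1$. The first pixel of a loading row is *free*. Every other pixel has a *prescribed value*:

- in the first $R$ columns, it is the combination of at most three upper neighbors dictated by the instruction, and zero in the top row;
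- in the last column, it is $\Omega_1$ times the left neighbor if the row emits a visible form, and zero otherwise.

For a pixel vector $v$, let $p$ be $\Omega_1$ times its free pixels. Let $\varsigma$ collect the differences between the other pixels and their prescribed values. The map $v\mapsto(p,\varsigma)$ is triangular and invertible. Write $v=P_1p+P_2\varsigma$. Then $P_1=P+\Omega_1^{-1}P_3$, where $P_3$ does not depend on $\Omega_1$.

The operator $\mathcal A$ measures $\Omega_2\varsigma$, for a second large integer $\Omega_2$. It also measures $\Omega_1$ times pixel $R$ in each row that emits a row of $C$. Every measurement fits in a $2\times3$ window, and

$$\|\mathcal Av\|^2=\Omega_2^2\|\varsigma\|^2+\|Cp+C'\varsigma\|^2$$

for some matrix $C'$. In particular, $\mathcal A$ is injective.

Put $p'=p+Q^{-1}C^TC'\varsigma$. The right side becomes $p'^TQp'+\varsigma^T(\Omega_2^2I+Z)\varsigma$ with $Z\succeq0$. Also $v=P_1p'+P_4\varsigma$, where $P_4$ does not depend on $\Omega_2$. Hence

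$$(\mathcal A^T\mathcal A)^{-1}=P_1Q^{-1}P_1^T+P_4(\Omega_2^2I+Z)^{-1}P_4^T.$$

The first term differs from $PQ^{-1}P^T$ by at most

$$\|Q^{-1}\|\,\|P_3\|\,(2\|P\|+\|P_3\|)/\Omega_1$$

in spectral norm. The second has norm at most $\|P_4\|^2/\Omega_2^2$. All these matrices are computable in polynomial time. We can therefore choose first $\Omega_1$ and then $\Omega_2$, each of polynomial length, so that both bounds are at most $\eta/(16M)$. This gives (10). △
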